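\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Sym}{Sym}

\title{A Short Proof of Adaptive Symmetry Discovery\\ for Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A dynamical system with symmetries can often be identified from a short trajectory. Tahmasebi and Weber proved that this advantage survives when the symmetry group is unknown, provided that it belongs to a generically separating family of finite groups. Their randomized algorithm recovers the dynamics and the group from a trajectory of the length needed, in the worst case, when the group is given. In this work, we give a simpler proof of that theorem, for the same algorithm and under the same hypotheses. The proof rests on one computation: adjoining a uniformly random element to a subgroup of index $k$ gives a subgroup of expected index at most $(k+1)/2$. It uses no stochastic domination, Chernoff bound, Cayley graph, or decomposition into irreducible representations. It also removes the factor $8$ from the number of sampled group elements, and it covers the discovery of bounded-index subgroups.
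\end{abstract}

\section{Introduction}

Laws of motion in the sciences usually commute with a group of transformations. This helps when the law has to be inferred from data, because one observed transition then reveals all of its images under the group. Often, however, the group is itself unknown and must be inferred from the same data.

\citet{tw} give a guarantee for this problem in the noiseless, single-trajectory setting. Their algorithm replaces each candidate group by a few random elements, checks by linear algebra whether the data are compatible with these elements, and keeps the largest candidate that passes. Their main theorem (Theorem~4.5 in their paper) says that, under a separation hypothesis, this recovers the dynamics and generators of its symmetry group, at a cost polylogarithmic in the orders of the groups.

The only part of that theorem which does not follow directly from the definitions is the claim that the random elements generate the candidates. No proof can avoid this claim, since it is a special case of the theorem (Remark~\ref{rem:necessary}). The original proof counts the samples that enlarge the subgroup generated so far. It compares this count with a binomial variable until generation is complete, and then applies a Chernoff bound.

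We follow the \emph{index} of the generated subgroup instead. At index $k$, a new sample is wasted with probability exactly $1/k$, and otherwise it at least halves the index. The expected new index is therefore at most
\[
\frac1k\cdot k+\Bigl(1-\frac1k\Bigr)\cdot\frac k2=1+\frac{k-1}{2}.
\]
Thus each sample at least halves the expected value of the index minus one. This quantity is a nonnegative integer, so its expectation already bounds the probability of failure.

Our contributions are the following:
\begin{itemize}
\item We prove the adaptive symmetry discovery theorem from Lagrange's theorem, Markov's inequality, a union bound, and Gaussian elimination. The complete proof consists of Lemma~\ref{lem:halving} and Appendix~\ref{app:main}.
\item The proof shows that $\lceil\log_2(|\cG|\,|G|_{\max}/\delta)\rceil$ samples per candidate suffice, where $\cG$ is the candidate family, $|G|_{\max}$ is the largest order in it, and $\delta$ is the failure probability.
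\item The same lemma gives the companion theorem on subgroups of bounded index.
\end{itemize}

\section{Related Work}

The model, the two algorithms, and the separation hypotheses are due to \citet{tw}. So is the deterministic reasoning that identifies the largest feasible candidate with the true group, which we only condense. \citet{stjj} study symmetry discovery for regression. They also sample random group elements, and they rely on the expansion of random Cayley graphs \citep{ar}.

Random generation of finite groups is a classical subject, and the observation that a subgroup at least doubles whenever it grows is standard. Proposition~A.2 of \citet{tw} combines it with the binomial comparison described above. A second proof is due to \citet{pak99,pak01}; see also \citet[Appendix~D]{lomont}. It first shows that a group of order at most $2^r$ is at least as easy to generate as $(\mathbb Z/2\mathbb Z)^r$, and then estimates the proportion of binary matrices of full rank. \citet{dong} give nearly tight bounds for nilpotent groups.

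A third proof goes through the second moment method of \citet{er}, presented for general groups in \citet[Lecture~7]{pak01}. One computes the expected collision probability of the $2^N$ subproducts of $N$ samples. The Cauchy--Schwarz inequality turns this into the same bound on the expected index that we obtain. Hence the inequality in Lemma~\ref{lem:halving} is not new. Our contribution is its direct derivation, which needs no auxiliary object: no binomial variable, comparison group, subproduct distribution, or graph. We know of no earlier appearance of this derivation, although an argument this elementary may be folklore.

Two familiar ideas lie behind it. For an Abelian group, one can prove random generation by a union bound over the nontrivial characters. Exactly $k-1$ of these are trivial on a given subgroup of index $k$, which suggests following $k-1$ in every group. The step from a contracting expectation to a tail bound, by Markov's inequality, is the method of multiplicative drift \citep{dg,djw}.

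\section{Problem Statement}

We recall the setting of \citet{tw}.

\paragraph{Dynamics and data.}
Fix an analytic map $\Phi:\C^d\to\C^m$ whose coordinates are linearly independent. An unknown matrix $W\in\C^{d\times m}$ drives the recursion $x_{t+1}=W\Phi(x_t)$. The learner sees $x_0,\dots,x_T$ and forms
\[
X=[\Phi(x_0),\dots,\Phi(x_{T-1})],\qquad Y=[x_1,\dots,x_T].
\]
A matrix $A\in\C^{d\times m}$ is \emph{consistent} if $AX=Y$.

\paragraph{Symmetries.}
A finite group $\Gamma$ has representations $\rho$ on $\C^d$ and $\rho_\Phi$ on $\C^m$, with $\Phi(\rho(g)x)=\rho_\Phi(g)\Phi(x)$. The \emph{full symmetry group} of a matrix $A$ is
\[
\Sym(A)=\{g\in\Gamma:\rho(g)A=A\rho_\Phi(g)\}.
\]
It is a subgroup of $\Gamma$, being the stabilizer of $A$ under the action $g\cdot A=\rho(g)A\rho_\Phi(g)^{-1}$. We call $A$ \emph{$G$-equivariant} if $G\le\Sym(A)$. Such matrices form a linear space. For a given $G$, a property holds for \emph{generic} $(W,x_0)$ if it holds outside a null subset of the product of this space with $\C^d$.

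\begin{definition}[Identification length]\label{def:length}
For $G\le\Gamma$, let $T_\Phi(G)$ be the least $T$ such that, for generic $(W,x_0)$, the only consistent $G$-equivariant matrix is $W$. It is $+\infty$ if there is no such $T$. For a family $\cG$ of subgroups of $\Gamma$, put $T_\Phi(\cG)=\max_{H\in\cG}T_\Phi(H)$.
\end{definition}

\begin{definition}[Generic separation]\label{def:sep}
The family $\cG$ is \emph{generically separating} if the following holds for each $G\in\cG$, for generic $(W,x_0)$ with $\Sym(W)=G$, and for all $T\ge T_\Phi(\cG)$: whenever $H\in\cG$ and some $H$-equivariant matrix is consistent, we have $H\le G$.
\end{definition}

\paragraph{Symmetry discovery.}
The learner must output $W$ and a list of elements generating $\Sym(W)$. Its basic tool is the following linear system in the unknown $A$, attached to a list $S$ of elements of $\Gamma$:
\[
\cL(S):\qquad AX=Y,\qquad \rho(g)A=A\rho_\Phi(g)\quad(g\in S).
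\]
Runtime is counted in exact arithmetic operations. As in the original algorithm, the matrix $X$ and the orders of the candidate groups are available to the learner.

\section{Main Results}

We begin with the main theorem, and then treat the bounded-index variant and the value of $T_\Phi(G)$. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Adaptive symmetry discovery}

Algorithm~\ref{alg:main} is Algorithm~1 of \citet{tw}, with the number $N$ of samples left as a parameter. With $|G|_{\max}=\max_{H\in\cG}|H|$ and $\delta\in(0,1)$, their choice of $N$ is
\[
N_{\cG,\delta}=\Bigl\lceil 8\Bigl(\lceil\log_2|G|_{\max}\rceil+\log\frac{|\cG|}{\delta}\Bigr)\Bigr\rceil .
\]

\begin{algorithm}[ht]
\caption{Discovery within a candidate family \citep{tw}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $X,Y$, family $\cG$, sample size $N$
\FOR{each $H\in\cG$}
\STATE Draw a list $S_H$ of $N$ independent uniform elements of $H$
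\STATE If $\cL(S_H)$ is solvable, mark $H$ as feasible and keep any solution $W_H$
\ENDFOR
\STATE \textbf{return} $(W_H,S_H)$ for a feasible $H$ of largest order
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Adaptive symmetry discovery]\label{thm:main}
Let $\cG$ be generically separating, let $G\in\cG$, and let $T\ge T_\Phi(\cG)$. For generic $(W,x_0)$ with $\Sym(W)=G$, Algorithm~\ref{alg:main} returns $W$ and a generating set of $G$, except with probability at most
\[
\varepsilon=2^{-N}\sum_{H\in\cG}\bigl(|H|-1\bigr).
\]
In particular, it succeeds with probability at least $1-\delta$ whenever $N\ge\log_2(|\cG|\,|G|_{\max}/\delta)$, and hence for $N=N_{\cG,\delta}$. If sampling from the candidates and evaluating $\rho$ and $\rho_\Phi$ are efficient, then for $N\le N_{\cG,\delta}$ the runtime is polynomial in $d$, $m$, $T$, $|\cG|$, $\log|G|_{\max}$, and $\log(1/\delta)$.
\end{theorem}

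The case $N=N_{\cG,\delta}$ is Theorem~4.5 of \citet{tw}.

\begin{remark}[Where the proof becomes simpler]
The original proof bounds the probability $1/k$ of a wasted sample by $1/2$. That bound fails at $k=1$, so the binomial comparison has to be stopped at a random time, and a separate tail estimate is needed afterwards. Keeping the exact value $1/k$ gives a linear recursion that also holds at $k=1$, and both steps disappear. The original proof also invokes the rank criterion (Proposition~\ref{prop:rank} below) for the uniqueness of $W$. Definition~\ref{def:length} suffices for this.
\end{remark}

\begin{remark}[Random generation is a special case]\label{rem:necessary}
Let any finite group $G=\Gamma$ act on its group algebra by left multiplication, and take $\Phi(x)=x$ and $\cG=\{G\}$. Separation is trivial. Almost every $x_0$ is a unit, and an equivariant matrix is determined by its value at a unit, so $T_\Phi(G)=1$. In this instance, the algorithm succeeds exactly when its samples generate $G$.
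\end{remark}

\begin{remark}[Sharpness]
In the preceding instance, take $G=(\mathbb Z/2\mathbb Z)^r$ and $N\ge r$. Success means that a uniform binary $r\times N$ matrix has independent rows. This has probability $\prod_{i=0}^{r-1}(1-2^{i-N})\le e^{-\varepsilon}$. The failure probability is then at least $\varepsilon-\varepsilon^2/2$, so the bound $\varepsilon$ cannot be replaced by $c\,\varepsilon$ for any constant $c<1$.
\end{remark}

\subsection{Discovery among bounded-index subgroups}

When $G=\Sym(W)$ has small index in $\Gamma$, no list of candidates is needed. Algorithm~2 of \citet{tw} draws independent uniform elements $g\in\Gamma$ and retains those for which $\cL(\{g\})$ is solvable. It stops when the retained list $S$ has $N$ entries, counted with repetition, and returns $S$ with a solution of $\cL(S)$. The corresponding hypothesis is \emph{generic elementwise separation} at length $T$: for generic $(W,x_0)$ with $\Sym(W)=G$, the system $\cL(\{g\})$ is solvable exactly when $g\in G$.

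\begin{theorem}[Bounded-index discovery]\label{thm:index}
Let $[\Gamma:G]\le B$ and $T\ge T_\Phi(G)$, and assume generic elementwise separation at length $T$. For generic $(W,x_0)$ with $\Sym(W)=G$, the procedure above returns $W$ and a generating set of $G$, except with probability at most $2^{-N}(|G|-1)$. It draws and tests at most $BN$ elements in expectation. If sampling from $\Gamma$ and evaluating $\rho$ and $\rho_\Phi$ are efficient, its expected runtime is polynomial in $d$, $m$, $T$, $B$, $N$, and $\log|\Gamma|$.
\end{theorem}

Any $N\ge\log_2(|\Gamma|/\delta)$ makes the failure probability at most $\delta$. The choice $N=\lceil8(\lceil\log_2|\Gamma|\rceil+\log(1/\delta))\rceil$ gives Theorem~4.11 of \citet{tw}.

\subsection{The identification length}

For completeness, we include the formula for $T_\Phi(G)$ from Theorem~4.1 of \citet{tw}. Neither theorem above depends on it, and its proof is theirs in condensed form.

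Write $\C^d\cong\bigoplus_\pi\C^{n_\pi}\otimes V_\pi$ and $\C^m\cong\bigoplus_\pi\C^{m_\pi}\otimes V_\pi$, where $V_\pi$ runs over the irreducible representations of $G$. View the $\pi$-component of $\Phi(x)$ as a matrix $\Phi_\pi(x)$ with $m_\pi$ rows and $\dim V_\pi$ columns. Let $h_\pi(T)$ be the generic rank of $\mathbf\Phi_{\pi,T}=[\Phi_\pi(x_0),\dots,\Phi_\pi(x_{T-1})]$.

\begin{proposition}[Rank criterion]\label{prop:rank}
A trajectory of length $T$ generically determines $W$ among the $G$-equivariant matrices if and only if $h_\pi(T)=m_\pi$ whenever $n_\pi>0$. Hence
\[
T_\Phi(G)=\max_{\pi:\,n_\pi m_\pi>0}\ \inf\{T:h_\pi(T)=m_\pi\}.
\]
\end{proposition}

The two discovery theorems have the same short explanation:
\begin{tcolorbox}
Each random sample at least halves the expected value of the index minus one. After logarithmically many samples the index is one with high probability, and testing the samples is then the same as testing the whole group.
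\end{tcolorbox}

\section{Conclusion and Future Work}

We derived the adaptive symmetry discovery theorem from a linear recursion for the expected index of a random subgroup. The resulting failure bound is explicit and, in the worst case, sharp to first order.

As in the original theorem, separation is a hypothesis. \citet{tw} verify it for nested families, and it would be useful to have a checkable criterion for families with incomparable members.

\appendix

\section{Preliminaries}

We need one lemma. Recall that the index $[H:K]=|H|/|K|$ of a subgroup is an integer, by Lagrange's theorem.

\begin{lemma}[Index halving]\label{lem:halving}
If $g_1,\dots,g_N$ are independent uniform elements of a finite group $H$, then
\[
\mathbb P\bigl(\langle g_1,\dots,g_N\rangle\ne H\bigr)\le 2^{-N}\bigl(|H|-1\bigr).
\]
\end{lemma}

\begin{proof}
Let $k_n$ be the index of $K_n=\langle g_1,\dots,g_n\rangle$ in $H$, so that $k_0=|H|$. Condition on $g_1,\dots,g_n$. With probability $1/k_n$ we have $g_{n+1}\in K_n$, and then $k_{n+1}=k_n$. Otherwise $K_{n+1}$ contains the disjoint cosets $K_n$ and $g_{n+1}K_n$, and then $k_{n+1}\le k_n/2$. Therefore
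\[
\E[k_{n+1}\mid g_1,\dots,g_n]\le\frac1{k_n}\cdot k_n+\Bigl(1-\frac1{k_n}\Bigr)\frac{k_n}{2}=1+\frac{k_n-1}{2},
\]
so $\E[k_{n+1}-1]\le\frac12\E[k_n-1]$. Since $k_N-1$ is a nonnegative integer,
\[
\mathbb P(k_N\neq1)\le\E[k_N-1]\le2^{-N}(|H|-1).\qedhere
\]
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $(W,x_0)$ with $\Sym(W)=G$ outside the null sets in Definitions~\ref{def:length} and~\ref{def:sep}.

\paragraph{Sampling.}
By Lemma~\ref{lem:halving} and a union bound, every $S_H$ generates its group $H$, except with probability at most $\varepsilon\le2^{-N}|\cG|\,|G|_{\max}$. This is at most $\delta$ once $N\ge\log_2|G|_{\max}+\log_2(|\cG|/\delta)$. The value $N_{\cG,\delta}$ meets this condition, because $8\log y\ge\log_2y$ for $y\ge1$.

\paragraph{Correctness.}
Suppose that every $S_H$ generates $H$. Since $\Sym(A)$ is a group, it contains $S_H$ exactly when it contains $H$. The solutions of $\cL(S_H)$ are thus the consistent $H$-equivariant matrices. For $H=G$, the matrix $W$ is a solution, and the first $T_\Phi(G)\le T$ transitions already exclude all others. By separation, every feasible $H$ is a subgroup of $G$. So $G$ is the unique feasible candidate of largest order, and the output is $(W,S_G)$.

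\paragraph{Runtime.}
The algorithm draws $N|\cG|$ elements and solves $|\cG|$ linear systems, each with $dm$ unknowns and at most $dT+Ndm$ equations. Gaussian elimination does this in time polynomial in $d$, $m$, $T$, $N$, and $|\cG|$. Finally, $N_{\cG,\delta}=O(1+\log|G|_{\max}+\log|\cG|+\log(1/\delta))$. \qed

\subsection{Proof of Theorem~\ref{thm:index}}

By elementwise separation, a draw is retained exactly when it lies in $G$. The retained elements are therefore independent and uniform in $G$, and each takes $[\Gamma:G]\le B$ draws in expectation. By Lemma~\ref{lem:halving}, they generate $G$ except with probability at most $2^{-N}(|G|-1)$. When they do, the solutions of $\cL(S)$ are the consistent $G$-equivariant matrices, and $W$ is the only one because $T\ge T_\Phi(G)$. The procedure solves at most $BN+1$ linear systems in expectation, each no larger than those in Appendix~\ref{app:main}. \qed

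\subsection{Proof of Proposition~\ref{prop:rank}}

By Schur's lemma, a $G$-equivariant matrix $D$ amounts to a free choice of matrices $D_\pi\in\C^{n_\pi\times m_\pi}$, each acting on its $\pi$-component by left multiplication. The matrix $W+D$ is consistent exactly when $DX=0$, that is, when $D_\pi\mathbf\Phi_{\pi,T}=0$ for all $\pi$. This forces $D=0$ if and only if $\mathbf\Phi_{\pi,T}$ has rank $m_\pi$ whenever $n_\pi>0$.

Each minor of $\mathbf\Phi_{\pi,T}$ is analytic in $(W,x_0)$, so it vanishes either identically or only on a null set. The rank therefore takes a single value $h_\pi(T)$ almost everywhere, which proves the criterion. The formula follows because $h_\pi$ is nondecreasing and bounded by $m_\pi$. \qed

\end{document}
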